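# On Pairwise Quantile Regression without Covariates – Guarantees for All Groups at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise quantile regression describes the tail of a similarity score between two individuals as a function of their covariates. It thereby provides thresholds intended to keep the false acceptance rate (FAR) of a biometric system at level $\alpha$ in every pair of groups. Existing guarantees cover only recorded covariates and models of limited complexity. This article removes both restrictions. From $n$ unlabeled individuals with arbitrary distribution $P$, we construct a rule whose FAR is, with high probability, at most $\alpha(1+\gamma/P(A))(1+\gamma/P(B))$ for **all** measurable groups $A$ and $B$ simultaneously. Its expected power is at least $1-\varepsilon$ times that of the best such rule for the true $P$, as soon as $n$ is of order $1/(\alpha\gamma\varepsilon^2)$ up to logarithmic factors. This sample size is necessary even for a single known pair of groups. Moreover, no distribution-free procedure can exceed this benchmark by observing continuous covariates. In a high-dimensional model of cosine similarity, a polynomial-time variant attains the power of the true conditional quantile threshold without observing any covariate.

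## 1 Introduction

A verification system declares that two images show the same person when their similarity score exceeds a threshold. The distribution of impostor scores varies with age, image quality and many other attributes, so a single threshold produces very different error rates in different groups. The natural remedy is a threshold equal to a conditional quantile of the score given the attributes of both individuals. Therezien, Clémençon, Girard and El-Abdouni (2026) learn this quantile by minimizing a pairwise pinball loss. They obtain the rate $\log(n)/n$ for a well-specified VC class, at a fixed level and under a density condition, and they name as the next goal a recalibration of scores that reduces disparities without sacrificing accuracy. Kernel estimators are studied by Bravo, Li and Li (2026). Such methods protect only the groups that the recorded covariates and the model can express.

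In the pointwise setting this limitation is known to be unavoidable. Barber et al. (2021) proved that, to guarantee an error rate $\alpha$ on every group of mass at least $\gamma$, one can do essentially no better than lowering the marginal rate to $\alpha\gamma$. Multigroup guarantees are therefore stated for prescribed families of limited complexity (Hébert-Johnson et al., 2018; Jung et al., 2023; Gibbs et al., 2025). For pairs, Lunde et al. (2026) and Khazem (2026) obtain finite-sample marginal validity, on average over the calibration sample. Shen and Yu (2026) extend the quantile regression approach to near-conditional validity to data with general symmetries. Recalibration of face scores without group labels has been investigated empirically (Salvador et al., 2022; Brown and Russell, 2026).

The purpose of this article is to show that, for pairs, all groups can be protected at once, with optimal power and at nearly the statistical cost of protecting one. The reason is that each of the two individuals under test can be compared with a reference sample, or *cohort*, and these comparisons take the place of covariates. The validity guarantee holds for the realized cohort, so it also covers groups chosen after inspecting the rule. All constants are universal, which allows $\alpha$ to decrease almost as fast as $1/n$. To our knowledge, no earlier method combines validity over all pairs of groups with oracle power.

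The class of thresholds involved has infinite VC dimension. We therefore refit on growing subsamples and analyze the fits in both directions of time. In one index, this idea comes from online conformal prediction (Vovk, 2002), random-order packing (Kesselheim et al., 2014) and Aden-Ali et al. (2023). Here it must work in two indices and uniformly over all rectangles. The main new tool is a martingale inequality for the heaviest rectangles of a kernel, with relative errors. Sampling theorems for cuts (Alon et al., 2003; Barak et al., 2011; Bender and Krauthgamer, 2026) concern a graph fixed in advance, whereas our kernel is itself computed from the sample.

Section 2 introduces rules, power and validity. Section 3 describes the procedure and states the upper and lower bounds. Section 4 gives the polynomial-time variant and applies it to cosine similarity. All proofs are in the Appendix.

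## 2 Background and Preliminaries

Throughout, $X$ and $X'$ are independent with unknown law $P$ on a standard Borel space $\mathcal X$. The score $s:\mathcal X^2\to\mathbb R_+$ is known, symmetric and integrable. We write $[k]=\{1,\dots,k\}$, and $C,C_0,C_1,\dots$ denote universal constants.

### 2.1 Pairwise Quantile Regression and Verification Rules

A *rule* is a symmetric measurable function $W:\mathcal X^2\to[0,1]$, interpreted as the probability of accepting a pair. For measurable $A,B\subset\mathcal X$, set
$$
F_W(A,B)=\mathbb E\big[W(X,X')\,\mathbb I\{X\in A,\,X'\in B\}\big],\qquad \mathrm{FAR}_W(A,B)=\frac{F_W(A,B)}{P(A)P(B)}.
$$
The *power* of $W$ is $U(W)=\mathbb E[s(X,X')W(X,X')]$. If $s$ is calibrated as a likelihood ratio, meaning that it is the density of genuine pairs with respect to $P\otimes P$, then $U(W)$ is the true acceptance rate. For a general score, $U$ is the criterion dual to the pinball risk, as we now recall.

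Let $Z,Z'$ be covariates of $X,X'$, let $\tau=1-\alpha$, and let $\rho_\tau(u)=u_+-\alpha u$ be the pinball loss. The conditional quantile $Q=Q_s(\tau\mid Z,Z')$ minimizes $\mathbb E\rho_\tau(s-q(Z,Z'))$. When the conditional law of the score is continuous, the rule
$$
W_Z=\mathbb I\{s(X,X')>Q_s(\tau\mid Z,Z')\}\tag{1}
$$
maximizes $U$ subject to a conditional FAR of at most $\alpha$ given $(Z,Z')$. Its power is $\mathbb E\rho_\tau(s-Q)+\alpha\mathbb Es$.

### 2.2 Validity for All Groups

Requiring $\mathrm{FAR}_W(A,B)\le\alpha$ for all $A,B$ forces $W\le\alpha$ almost everywhere, so small groups must be given some tolerance. A *budget* is a continuous symmetric function $\psi:[0,1]^2\to\mathbb R_+$ that is nondecreasing and concave in each variable separately. A rule is *$\psi$-valid* if
$$
F_W(A,B)\le\psi(P(A),P(B))\quad\text{for all measurable }A,B.
$$
The benchmark is the power available to someone who knows $P$:
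$$
U^*(\psi)=\sup\{U(W):\ W\text{ is }\psi\text{-valid}\}.
$$

**Example 1.** For $\alpha,\gamma\in(0,1)$, let $\psi_{\alpha,\gamma}(r,t)=\alpha(r+\gamma)(t+\gamma)$. Validity then reads
$$
\mathrm{FAR}_W(A,B)\le\alpha\Big(1+\frac{\gamma}{P(A)}\Big)\Big(1+\frac{\gamma}{P(B)}\Big)\quad\text{for all }A,B\text{ of positive mass}.\tag{2}
$$
A marginal FAR of $\alpha\gamma^2$ implies (2), but this is very conservative. Giving each individual a FAR of $\alpha$ does not imply (2). Indeed, if the population consists of $1/\alpha$ equal clusters whose members match one another, a union of clusters of mass $r$ has internal FAR $\alpha/r$.

A *kernel* is a measurable $[0,1]$-valued function $K$ on the product of two probability spaces, with measures $\pi$ and $\mu$. Its *profile* is defined for $r,t\ge0$ by
$$
\Phi_K(r,t)=\sup\Big\{\iint a(x)b(y)K(x,y)\,d\pi\, d\mu:\ 0\le a,b\le1,\ \pi(a)\le r,\ \mu(b)\le t\Big\}.
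$$
We have $\Phi_K(r,t)\le rt$, and $\Phi_K(cr,c't)\le cc'\Phi_K(r,t)$ for $c,c'\ge1$. Writing $a$ and $b$ as averages of indicators of their level sets, and applying Jensen's inequality in each variable, gives for every budget
$$
\iint_{A\times B}K\,d\pi\, d\mu\le\psi(\pi(A),\mu(B))\ \text{ for all }A,B\quad\Longleftrightarrow\quad\Phi_K\le\psi.\tag{3}
$$
Taking $a=\mathbb P(Z\in A\mid X)$ and $b=\mathbb P(Z'\in B\mid X')$ shows that a $\psi$-valid rule is also valid for the groups defined by any covariate, observed or not.

## 3 Pairwise Quantile Regression without Covariates

### 3.1 Statistical Learning Framework

Given two lists $\mathbf x\in\mathcal X^i$ and $\mathbf y\in\mathcal X^j$, consider the linear program
$$
\max_{S\in[0,1]^{i\times j}}\ \frac1{ij}\sum_{k,l}s(x_k,y_l)S_{kl}\quad\text{subject to}\quad\frac1{ij}\sum_{k\in I,\,l\in J}S_{kl}\le\psi\Big(\frac{|I|}i,\frac{|J|}j\Big)\ \text{ for all }I\subset[i],\ J\subset[j].\tag{4}
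$$
Up to an additive constant, its dual is
$$
\min_{c\ge0}\ \frac1{ij}\sum_{k,l}\rho_\tau\big(s(x_k,y_l)-q_{kl}\big)+\sum_{I,J}c_{IJ}\Big[\psi\Big(\frac{|I|}i,\frac{|J|}j\Big)-\alpha\frac{|I||J|}{ij}\Big],\qquad q=\sum_{I,J}c_{IJ}\mathbb I_{I\times J}.
$$
This is a penalized pairwise quantile regression in which the group memberships are free parameters. By complementary slackness, an optimal $S$ accepts the scores above the fitted quantile and rejects those below it.

A *solver* is a measurable function $S(x,y\mid\mathbf x,\mathbf y)\in[0,1]$ that does not depend on the order of either list. It *respects* $\psi$ if the matrix $(S(x_k,y_l\mid\mathbf x,\mathbf y))_{k,l}$ always satisfies the constraints in (4). The maximizer of (4) with least Frobenius norm is unique, hence equivariant under permutations, and so defines such a solver (set to $0$ at points outside the lists).

We observe $n\ge8$ independent draws from $P$. Let $m=\lfloor n/4\rfloor$, and extract two disjoint sequences $X_1,\dots,X_{2m}$ and $X'_1,\dots,X'_{2m}$, with prefixes $\mathbf X_i$ and $\mathbf X'_j$. The rule built from a solver is
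$$
\widehat W(x,y)=\frac{\widetilde W(x,y)+\widetilde W(y,x)}2,\qquad \widetilde W(x,y)=\frac1{m^2}\sum_{i,j=m+1}^{2m}S\big(x,y\mid(\mathbf X_{i-1},x),(\mathbf X'_{j-1},y)\big).\tag{5}
$$
One fit per decision suffices. Order the two test images at random, draw $i$ and $j$, append the images to the two prefixes, and accept with the probability that the solver assigns to the test pair.

### 3.2 Rate Bound Analysis

The following result says that replacing each row of an adaptively generated kernel by its conditional distribution barely changes the profile.

**Proposition 1.** *Let $m\ge2$, let $(\mathcal Y,\mu)$ be a probability space and let $(\mathcal F_i)_{0\le i\le m}$ be a filtration. For $i\in[m]$, let $\xi_i\in\mathcal X$ be $\mathcal F_i$-measurable with conditional law $\pi_i$ given $\mathcal F_{i-1}$, and let $K_i:\mathcal X\times\mathcal Y\to[0,1]$ be an $\mathcal F_{i-1}$-measurable random kernel. Define*
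$$
K^{\rm obs}(i,y)=K_i(\xi_i,y),\qquad K^{\rm pred}((i,x),y)=K_i(x,y),
$$
*where $i$ is uniform on $[m]$, $x\sim\pi_i$ and $y\sim\mu$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $r,t\in[0,1]$,*
$$
\Big|\sqrt{\Phi_{K^{\rm obs}}(r,t)}-\sqrt{\Phi_{K^{\rm pred}}(r,t)}\Big|\le\sqrt{\eta(m,\delta)(r+t)},\qquad\eta(m,\delta)=C_0\frac{\log^3(m)\log(m/\delta)}m.
$$

Fix $\delta\in(0,1)$ and put
$$
\eta_n=C\,\frac{\log^3(n)\log(n/\delta)}n,\qquad\psi^+(r,t)=\Big(\sqrt{\psi(r,t)}+\sqrt{\eta_n(r+t)}\Big)^2.
$$
Here $C$ is chosen so that $\eta_n\ge16\max\{\eta(k,\delta/4),1/m\}$ for $m\le k\le2m$. If $\psi$ is a budget then so is $\psi^+$, because the geometric mean of two nonnegative concave functions is concave.

**Theorem 1 (Validity).** *Let $\widehat W$ be built from any solver that respects a budget $\psi$. For every $P$, the rule $\mathbb E\widehat W$ is $\psi$-valid, and $\widehat W$ is $\psi^+$-valid with probability at least $1-\delta$.*

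The first assertion is the usual symmetry argument of conformal prediction. The second is the substance of the theorem, since validity on average does not in general imply validity for the realized sample (Bian and Barber, 2023). No stability of the solver is assumed.

**Theorem 2 (Oracle inequality).** *Let $\psi$ be a budget, and let $\widehat W$ be built from program (4) with budget $\psi^+$. For every $P$ and $s$,*
$$
\mathbb E\,U(\widehat W)\ge(1-\delta)\,U^*(\psi).
$$
*Moreover, with probability at least $1-\delta$, for all measurable $A,B$,*
$$
\sqrt{F_{\widehat W}(A,B)}\le\sqrt{\psi(P(A),P(B))}+2\sqrt{\eta_n\big(P(A)+P(B)\big)}.\tag{6}
$$

For comparison, the $U$-statistic estimating $F=F_W(A,B)$ for one fixed rule and one fixed pair of groups can have variance of order $F\cdot(P(A)+P(B))/n$. Up to logarithms, (6) gives the same precision for all groups and for a rule fitted to the data.

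**Corollary 1.** *Suppose that $\kappa:=\sqrt{\eta_n/(\alpha\gamma)}\le1/2$, and apply Theorem 2 with $\psi=(1-2\kappa)^2\psi_{\alpha,\gamma}$. Then (2) holds for $\mathbb E\widehat W$, it holds for $\widehat W$ with probability at least $1-\delta$, and*
$$
\mathbb E\,U(\widehat W)\ge(1-\delta-4\kappa)\,U^*(\psi_{\alpha,\gamma}).
$$
*In particular, for $\varepsilon\in(0,1)$ and $\delta=\varepsilon/2$, the relative loss of power is at most $\varepsilon$ as soon as*
$$
n\ge\frac{C_1}{\alpha\gamma\varepsilon^2}\log^4\frac2{\alpha\gamma\varepsilon}.
$$

### 3.3 Optimality

One might hope to exceed $U^*(\psi)$ by recording covariates and protecting only the groups that they define, or to use fewer individuals by protecting fewer groups. The next theorem rules out both in the distribution-free setting.

**Theorem 3.**

*(i) Consider a procedure that maps $n$ independent copies of $V=(X,Z)$, with $Z\in\mathbb R^d$, to a symmetric acceptance probability $\widehat W(v,v')$. Let $\psi$ be a budget. Suppose that, for every law of $V$ and all Borel $A,B\subset\mathbb R^d$,*
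$$
\mathbb E\big[\widehat W(V,V')\,\mathbb I\{Z\in A,\,Z'\in B\}\big]\le\psi\big(\mathbb P(Z\in A),\mathbb P(Z\in B)\big).
$$
*Then $\mathbb E[s(X,X')\widehat W(V,V')]\le U^*(\psi)$ under every law for which $Z$ has no atoms, whatever the value of $n$.*

*(ii) Let $\alpha,\gamma\le1/10$ and $\varepsilon\le1/32$. There are a score on a three-point space and a fixed pair of groups $(A,B)$ with the following property. If a procedure, for every $P$, satisfies the inequality in (2) for this pair with probability at least $1-\varepsilon$ and has expected power at least $(1-\varepsilon)U^*(\psi_{\alpha,\gamma})$, then $n\ge10^{-4}/(\alpha\gamma\varepsilon^2)$.*

Together with Corollary 1, part (i) shows that $U^*(\psi_{\alpha,\gamma})$ is the exact limit of distribution-free calibration with continuous covariates. Part (ii) shows that our sample size is optimal in $\alpha$, $\gamma$ and $\varepsilon$ jointly, up to logarithms. The first part adapts the resampling argument of Barber et al. (2021). The second uses rare individuals who match a large part of the population, as does Khazem (2026) for the marginal FAR.

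## 4 Application to Facial Recognition

### 4.1 A Polynomial-Time Variant

Program (4) has exponentially many constraints. The *spectral solver* keeps the objective and the condition $S\in[0,1]^{i\times j}$, and replaces these constraints by
$$
\|S-\alpha\mathbf 1\mathbf 1^\top\|_{\rm op}\le\lambda\sqrt{ij}.\tag{7}
$$
This is a semidefinite program. Its dual is pinball loss minimization over all matrices $q$ with the nuclear norm penalty $\lambda\|q\|_*/\sqrt{ij}$. The solver respects the budget $\alpha rt+\lambda\sqrt{rt}$, which is at most $\psi_{\alpha,\gamma}$ when $\lambda=2\alpha\gamma$. By Theorem 1, the resulting rule then satisfies (2) up to a factor $(1+\kappa)^2$, with probability at least $1-\delta$.

Exact optimization is unnecessary. Any algorithm returning a feasible matrix defines a solver once the two lists are randomly permuted, and the power decreases by at most the optimization error.

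**Proposition 2.** *Suppose that $s$ is bounded and $n\alpha\ge\log(n/\delta)$. Let $W$ be a rule such that $\sup_x\mathbb EW(x,X')\le2\alpha$ and, as an operator on $L_2(P)$,*
$$
\|W-\alpha\|_{\rm op}\le\lambda-C_2\sqrt{\alpha\log(n/\delta)/n}.
$$
*Then the rule built from the spectral solver satisfies $\mathbb E\,U(\widehat W)\ge U(W)-\delta\|s\|_\infty$.*

### 4.2 Cosine Similarity in High Dimension

It remains to see how much power is lost by protecting all groups. Consider unit embeddings that take the following form in some unknown orthonormal basis:
$$
X=\big(h(Z),\,\sigma(Z)\Theta\big),\qquad\|h\|^2+\sigma^2=1,\quad\sigma>0.
$$
The identity component $\Theta$ is uniform on the unit sphere of $\mathbb R^p$, with $p\ge3$, and is independent of $Z$. The law and dimension of $Z$ are arbitrary, and $h$ and $\sigma$ are merely measurable. The cosine similarity is
$$
\langle h(Z),h(Z')\rangle+\sigma(Z)\sigma(Z')\langle\Theta,\Theta'\rangle,
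$$
an instance of the additive noise model of Therezien et al. (2026). Let $s$ be a nonnegative, strictly increasing function of it.

**Proposition 3.** *In this model the rule $W_Z$ of (1) is a function of $(X,X')$, and $\|W_Z-\alpha\|_{\rm op}\le5\alpha\sqrt{\log(2/\alpha)/p}$. Consequently, if $p\ge25\gamma^{-2}\log(2/\alpha)$, the rule of Corollary 1 has expected power at least $(1-\delta-4\kappa)U(W_Z)$. If in addition $n\ge C_3\log(n/\delta)/(\alpha\gamma^2)$, the spectral rule with $\lambda=2\alpha\gamma$ has expected power at least $U(W_Z)-\delta\|s\|_\infty$.*

In this model, protecting all groups is thus compatible with the power of the true conditional quantile at level $1-\alpha$. There is no need to move to level $1-\alpha\gamma^2$, and neither the covariates nor a model for their effect is required.

## 5 Conclusion

False acceptances can be controlled in every pair of groups without covariates or distributional assumptions, with optimal power and a nearly optimal number of individuals. The rule is randomized and needs the cohort at test time, and its power is measured through the given score. Two questions remain open: the exact logarithmic factor, and how closely $U^*(\psi)$ can be approached in polynomial time for arbitrary distributions.

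## A Technical Proofs

### A.1 Proof of Proposition 1

We start with a deterministic comparison.

**Lemma 1.** *Let $v^{(1)},v^{(2)}$ be $[0,1]$-valued random variables and let $\beta>0$. For $h=1,2$, put*
$$
G_h(\theta)=\mathbb E(v^{(h)}-\theta)_+,\qquad M_h(\theta)=\mathbb E\big[v^{(h)}\mathbb I\{v^{(h)}>\theta\}\big],\qquad T_h(r)=\sup_{0\le a\le1,\ \mathbb Ea\le r}\mathbb E[av^{(h)}].
$$
*Suppose that*
$$
|G_1(\theta)-G_2(\theta)|\le\sqrt{\beta(M_1(\theta)+M_2(\theta))}+\beta\quad\text{for all }\theta\ge0.\tag{8}
$$
*Then $|\sqrt{T_1(r)}-\sqrt{T_2(r)}|\le4\sqrt\beta$ for all $r\ge0$.*

*Proof.* Let $\theta_h(r)=\inf\{\theta\ge0:\mathbb P(v^{(h)}>\theta)\le r\}$. We use the classical identities
$$
T_h(r)=\int_0^r\theta_h(u)\,du=\min_{\theta\ge0}\{\theta r+G_h(\theta)\},
$$
where the minimum is attained at $\theta_h(r)$. In particular $T_h$ is concave, with right derivative $\theta_h$.

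Fix $r>0$ and assume by symmetry that $T_1(r)\ge T_2(r)$. Put $\theta_0=\theta_2(r)$ and $D=\sqrt{2\beta T_1(r)}+\beta$. The function
$$
\varphi(u)=T_1(u)-\theta_0u-2D\sqrt{u/r}
$$
is continuous and tends to $-\infty$, so it attains its maximum over $[r,\infty)$ at some $u$. Its right derivative there is nonpositive, which gives $\theta_1(u)\le\theta:=\theta_0+D/\sqrt{ur}$.

It follows that $M_1(\theta)\le T_1(u)\le(u/r)T_1(r)$. Since $\theta\ge\theta_0$, we also have $M_2(\theta)\le T_2(r)\le T_1(r)$. Hence (8) yields $G_1(\theta)\le G_2(\theta_0)+D\sqrt{u/r}$, and
$$
T_1(u)\le\theta u+G_1(\theta)\le\theta_0u+2D\sqrt{u/r}+G_2(\theta_0).
$$
Thus $\varphi(r)\le\varphi(u)\le G_2(\theta_0)$, that is, $T_1(r)\le T_2(r)+2D$. This rearranges to $(\sqrt{T_1(r)}-\sqrt{2\beta})^2\le T_2(r)+4\beta$, and the claim follows. ∎

The proof of the proposition combines Maurey's sampling argument with chaining by change of measure, in the spirit of Audibert and Bousquet (2007) and Block et al. (2021). The approximations are shifted downwards, so that rows below the threshold contribute almost no variance. This is what produces relative errors.

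**Reduction.** If $t\le1/m$, both profiles are at most $r/m$ and there is nothing to prove. Let $t>1/m$. In the definition of the profile we may assume $\mu(b)=t$. Then $\nu=b\mu/t$ is a probability measure with $d\nu/d\mu\le m$; call such measures *admissible*.

A *row* is a function $w:\mathcal Y\to[0,1]$. For a functional $g$ of a row, write
$$
\mathsf E_1g=\frac1m\sum_ig\big(K_i(\xi_i,\cdot)\big),\qquad\mathsf E_2g=\frac1m\sum_i\int g\big(K_i(x,\cdot)\big)\,\pi_i(dx).
$$
Let $v=\nu(w)$, and define $G_h,M_h,T_h$ from the law of $v$ under $\mathsf E_h$. The two profiles equal $t\sup_\nu T_h(r)$ for $h=1,2$, the supremum being over probability measures $\nu\le\mu/t$. By Lemma 1, it suffices to prove (8) with $\beta=\eta(m,\delta)/16$, simultaneously for all admissible $\nu$.

**Approximation from below.** Let $L=3\log m$ and $H=\lceil\log_2m\rceil$. For points $y_1,y_2,\ldots\in\mathcal Y$, a row $w$ and $\theta\ge0$, set
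$$
\bar w_k=\frac1k\sum_{l\le k}w(y_l),\qquad v_k=\Big(\sqrt{\bar w_k}-\sqrt{L/k}\Big)_+^2,\qquad f_k=(v_k-\theta)_+,\qquad\Delta_k=f_{2k}-f_k.
$$
These quantities do not depend on $\nu$, and $f_1=0$ because $L>1$. Let $f=(v-\theta)_+$, and let $\mathbb E_\nu$ denote expectation when the $y_l$ are i.i.d. with law $\nu$.

By Hoeffding (1963, Theorem 1), the probability that $\bar w_k$ lies beyond a point $z$, on either side of $v$, is at most $\exp(-k\,\mathrm{kl}(z,v))$. The binary relative entropy satisfies $\mathrm{kl}(z,v)\ge(\sqrt z-\sqrt v)^2$. Hence, for each row, $|\sqrt{\bar w_k}-\sqrt v|\le\sqrt{L/k}$ with probability at least $1-2m^{-3}$. On this event $0\le\sqrt v-\sqrt{v_k}\le2\sqrt{L/k}$, so
$$
0\le f-f_k\le4\sqrt{vL/k}\;\mathbb I\{v>\theta\}.
$$
Write $M=M_1(\theta)+M_2(\theta)\le2$. For $k\in\{1,2,4,\dots,2^{H-1}\}$ we obtain
$$
(\mathsf E_1+\mathsf E_2)\,\mathbb E_\nu\Delta_k^2\le\frac{16LM}k+\frac8{m^3}\le\frac{16L}k\Big(M+\frac1m\Big).\tag{9}
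$$
At the last level, the Cauchy–Schwarz inequality gives
$$
(\mathsf E_1+\mathsf E_2)\,\mathbb E_\nu|f-f_{2^H}|\le4\sqrt{2LM/m}+4m^{-3}.\tag{10}
$$

**Control of the increments.** For all real $z$ we have $e^{z-z^2/2}\le1+z+z^2/2$, because the derivative of $\log(1+z+z^2/2)-z+z^2/2$ has the sign of $z$. Therefore every bounded random variable $\zeta$ satisfies
$$
\mathbb E\exp\big(\zeta-\mathbb E\zeta-\tfrac12(\zeta^2+\mathbb E\zeta^2)\big)\le1,
$$
a self-normalized bound of the kind used by Bercu and Touati (2008). Apply it conditionally on $\mathcal F_{m-1},\dots,\mathcal F_0$ in turn. For fixed $y_1,\dots,y_{2k}$, $\theta$ and $\lambda\in\mathbb R$, this shows that
$$
\mathcal E=\exp\Big(m\lambda(\mathsf E_1-\mathsf E_2)\Delta_k-\frac{m\lambda^2}2(\mathsf E_1+\mathsf E_2)\Delta_k^2\Big)
$$
has expectation at most one.

Let $\Lambda=7\log(m/\delta)$, and consider the parameters
$$
\theta\in\{0,\tfrac1m,\dots,1\},\qquad k\in\{1,2,4,\dots,2^{H-1}\},\qquad\lambda=\pm k\sqrt{\Lambda/(Lg)}\ \text{ with }g\in[2m+1].
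$$
There are at most $m^5$ choices. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ we have $\int\mathcal E\,d\mu^{\otimes2k}\le m^5/\delta$ for all of them. This event does not depend on $\nu$, and we work on it from now on.

Every admissible $\nu$ satisfies $\mathbb E_\nu\mathcal E\le m^{2k+5}/\delta\le e^{k\Lambda}$. Take $g=\lceil mM\rceil+1$, so that $M+1/m\le g/m$. Jensen's inequality and (9), applied with both signs of $\lambda$, give
$$
\big|(\mathsf E_1-\mathsf E_2)\mathbb E_\nu\Delta_k\big|\le\frac{|\lambda|}2\cdot\frac{16Lg}{mk}+\frac{k\Lambda}{m|\lambda|}=\frac{9\sqrt{L\Lambda g}}m.
$$

**Conclusion.** Sum over the $H$ values of $k$ and add (10). For $\theta$ on the grid,
$$
|G_1(\theta)-G_2(\theta)|\le\frac{9H\sqrt{L\Lambda(mM+2)}}m+4\sqrt{\frac{2LM}m}+\frac4{m^3}.
$$
Rounding an arbitrary $\theta\in[0,1]$ up to the grid changes $G_1-G_2$ by at most $1/m$ and does not increase $M$. For $\theta>1$, both $G_h$ vanish. Hence (8) holds with $\beta$ equal to a universal multiple of $H^2L\Lambda/m$, which is at most $\eta(m,\delta)/16$ for $C_0$ large enough. ∎

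### A.2 Proof of Theorem 1

Budgets are symmetric, so it suffices to treat $\widetilde W$. Let $P_i$ and $P'_j$ be the empirical measures of $\mathbf X_i$ and $\mathbf X'_j$. Below, $i$ and $j$ range over $\{m+1,\dots,2m\}$, which carries the uniform measure.

**Validity on average.** By exchangeability within each list,
$$
\mathbb EF_{\widetilde W}(A,B)=\frac1{m^2}\sum_{i,j}\mathbb E\iint_{A\times B}S(x,y\mid\mathbf X_i,\mathbf X'_j)\,dP_i\,dP'_j\le\frac1{m^2}\sum_{i,j}\mathbb E\,\psi\big(P_i(A),P'_j(B)\big).\tag{11}
$$
The two lists are independent. Jensen's inequality in each variable therefore bounds the right-hand side by $\psi(P(A),P(B))$.

**Five kernels.** Define
$$
\begin{aligned}
K^1((i,x),(j,y))&=S\big(x,y\mid(\mathbf X_{i-1},x),(\mathbf X'_{j-1},y)\big),&&x\sim P,\ y\sim P,\\
K^2(i,(j,y))&=S\big(X_i,y\mid\mathbf X_i,(\mathbf X'_{j-1},y)\big),&&y\sim P,\\
K^3(i,j)&=S(X_i,X'_j\mid\mathbf X_i,\mathbf X'_j),\\
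K^4((i,x),j)&=S(x,X'_j\mid\mathbf X_i,\mathbf X'_j),&&x\sim P_i,\\
K^5((i,x),(j,y))&=S(x,y\mid\mathbf X_i,\mathbf X'_j),&&x\sim P_i,\ y\sim P'_j.
\end{aligned}
$$
Test functions that do not depend on $i$ and $j$ show that $F_{\widetilde W}(A,B)\le\Phi_{K^1}(P(A),P(B))$.

**Forward steps.** Condition on the second list and reveal the first in its natural order. The kernel $K^1((i,\cdot),\cdot)$ is determined by $\mathbf X_{i-1}$, and $X_i$ has conditional law $P$. Proposition 1 therefore applies with $K^{\rm pred}=K^1$ and $K^{\rm obs}=K^2$. Conditioning on the first list and exchanging rows with columns, it applies in the same way to $K^2$ and $K^3$.

**Backward steps.** Condition on the second list, and let $\mathcal G_i=\sigma(P_i,X_{i+1},\dots,X_{2m})$. These $\sigma$-fields increase as $i$ decreases from $2m$ to $m$. The variable $X_i$ is $\mathcal G_{i-1}$-measurable, and its conditional law given $\mathcal G_i$ is $P_i$. The kernel $K^4((i,\cdot),\cdot)$ is $\mathcal G_i$-measurable, because the solver ignores the order of $\mathbf X_i$. Proposition 1 thus applies in reverse time, with $K^{\rm pred}=K^4$ and $K^{\rm obs}=K^3$.

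Finally, condition on the first list, which fixes the law of $(i,x)$. The same reverse-time argument for the second list applies with $K^{\rm pred}=K^5$ and $K^{\rm obs}=K^4$.

Use confidence parameter $\delta/4$ in each of the four applications. With probability at least $1-\delta$,
$$
\sqrt{\Phi_{K^1}(r,t)}\le\sqrt{\Phi_{K^5}(r,t)}+\sqrt{\eta_n(r+t)}\quad\text{for all }r,t\in[0,1].
$$

**Conclusion.** Let $a(i,x)$ and $b(j,y)$ be test functions in the definition of $\Phi_{K^5}(r,t)$. Put $r_i=P_i(a(i,\cdot))$ and $t_j=P'_j(b(j,\cdot))$, whose averages are at most $r$ and $t$. The solver respects $\psi$, so by (3) the block $(i,j)$ contributes at most $\psi(r_i,t_j)$. Separate concavity and monotonicity give
$$
\frac1{m^2}\sum_{i,j}\psi(r_i,t_j)\le\psi(r,t).
$$
Hence $\Phi_{K^5}\le\psi$, and $\Phi_{K^1}\le\psi^+$ on the event above. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Inequality (6) is Theorem 1 applied to the budget $\psi^+$. The bound on the power follows from (3) and the next lemma, taken with $\chi=\psi^+$.

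**Lemma 2.** *Let $\widehat W$ be built from (4) with an arbitrary function $\chi\ge0$ in place of $\psi$. If a rule $W$ satisfies $\sqrt{\Phi_W(r,t)}+\sqrt{\eta_n(r+t)}\le\sqrt{\chi(r,t)}$ on $[0,1]^2$, then $\mathbb E\,U(\widehat W)\ge(1-\delta)U(W)$.*

*Proof.* By exchangeability, the expected power of the term $(i,j)$ of (5) equals the expected optimal value of the program on $(\mathbf X_i,\mathbf X'_j)$. Let $\Omega$ be the event that the matrix $(W(X_k,X'_l))_{k\le i,\,l\le j}$ is feasible. This event is invariant under permutations of each list. Since $s\ge0$, the expected optimal value is at least
$$
\mathbb E\Big[\mathbb I_\Omega\,\frac1{ij}\sum_{k,l}(sW)(X_k,X'_l)\Big]=\mathbb E\big[\mathbb I_\Omega\,(sW)(X_i,X'_j)\big].
$$
It suffices to find an event $\Omega'\subset\Omega$ of probability at least $1-\delta$ that is independent of $(X_i,X'_j)$.

Let $\Phi'$ be the profile of the matrix $(W(X_k,X'_l))_{k<i,\,l<j}$ under uniform measures. Apply Proposition 1 first to its rows and then to its columns. This gives an event $\Omega'$ of probability at least $1-\delta$, determined by $\mathbf X_{i-1}$ and $\mathbf X'_{j-1}$, on which
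$$
\sqrt{\Phi'(r,t)}\le\sqrt{\Phi_W(r,t)}+\tfrac12\sqrt{\eta_n(r+t)}\quad\text{on }[0,1]^2.
$$
For $I\subset[i]$ and $J\subset[j]$, put $r=|I|/i$ and $t=|J|/j$. Separating the last row and the last column,
$$
\frac1{ij}\sum_{k\in I,\,l\in J}W(X_k,X'_l)\le\frac{(i-1)(j-1)}{ij}\,\Phi'\Big(\frac{ir}{i-1},\frac{jt}{j-1}\Big)+\frac ti+\frac rj\le\Phi'(r,t)+\frac{r+t}m.
$$
Since $1/m\le\eta_n/16$, this is at most $\chi(r,t)$ on $\Omega'$. Hence $\Omega'\subset\Omega$. ∎

For Corollary 1, observe that $\psi_{\alpha,\gamma}(r,t)\ge\alpha\gamma(r+t)$, so $\sqrt{\eta_n(r+t)}\le\kappa\sqrt{\psi_{\alpha,\gamma}(r,t)}$. The right-hand side of (6) is therefore at most $\sqrt{\psi_{\alpha,\gamma}}$. Likewise $\psi^+\le\psi_{\alpha,\gamma}$, which gives the validity of $\mathbb E\widehat W$ by Theorem 1. Multiplying a rule by $(1-2\kappa)^2\ge1-4\kappa$ shows that $U^*(\psi)\ge(1-4\kappa)U^*(\psi_{\alpha,\gamma})$. The stated sample size ensures $\kappa\le\varepsilon/8$. ∎

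### A.4 Proof of Theorem 3

**Part (i).** Fix a law $R$ of $V$ under which $Z$ has no atoms, and fix measurable $A,B\subset\mathcal X$. Let $R_N$ be the empirical measure of $N$ independent draws from $R$. Their covariates are almost surely distinct. Under $R_N$, the events $\{X\in A\}$ and $\{X\in B\}$ therefore coincide with events defined by finite sets of values of $Z$. Applying the hypothesis to the law $R_N$ gives
$$
\int g\,dR_N^{\otimes(n+2)}\le\psi\big(R_N(X\in A),R_N(X\in B)\big),
$$
where $g(v_1,\dots,v_n,v,v')=\widehat W_{v_1,\dots,v_n}(v,v')\,\mathbb I\{x\in A,\,x'\in B\}$.

Take expectations and let $N\to\infty$. A proportion at most $(n+2)^2/N$ of the index tuples contains a repetition, so the left-hand side tends to $\int g\,dR^{\otimes(n+2)}$. The right-hand side tends to $\psi(P(A),P(B))$ by continuity. Thus $\overline W=\mathbb E[\widehat W(V,V')\mid X,X']$ is a $\psi$-valid rule, and $\mathbb E[s\widehat W]=U(\overline W)\le U^*(\psi)$.

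**Part (ii).** Let $\mathcal X=\{0,1,2\}$, $A=\{1\}$ and $B=\{2\}$. Set $s(1,2)=s(2,1)=1$ and $s=0$ elsewhere. Let $P^u$ give masses $1/2-u$, $u$ and $1/2$ to the three points. Then $U(W)=uW(1,2)$, and the constraint for $(A,B)$ reads
$$
W(1,2)\le\omega(u):=\alpha'(1+\gamma/u),\qquad\alpha'=\alpha(1+2\gamma)\le0.12.
$$
Take $u_0=2\alpha'\gamma$ and $u_1=u_0/(1-16\varepsilon)\le0.048$. Then $\omega(u_0)=\alpha'+1/2<1$ and $\omega(u_1)=\omega(u_0)-8\varepsilon$.

For $u\in\{u_0,u_1\}$, the rule $\omega(u)s$ is $\psi_{\alpha,\gamma}$-valid under $P^u$. For a rectangle containing exactly one of the points $(1,2)$ and $(2,1)$, this follows from monotonicity. A rectangle containing both has sides of mass at least $1/2$, and $2\psi_{\alpha,\gamma}(u,1/2)\le\psi_{\alpha,\gamma}(1/2,1/2)$. Hence $U^*(\psi_{\alpha,\gamma})=u\,\omega(u)$.

Let $\hat\omega=\widehat W(1,2)$. Under $P^{u_0}$, the power and validity requirements give
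$$
\mathbb E(\omega(u_0)-\hat\omega)_+=\mathbb E(\omega(u_0)-\hat\omega)+\mathbb E(\hat\omega-\omega(u_0))_+\le2\varepsilon.
$$
By Markov's inequality, the event $\{\hat\omega\le\omega(u_1)\}$ has probability at most $1/4$ under $P^{u_0}$. Under $P^{u_1}$ it has probability at least $1-\varepsilon\ge3/4$. Pinsker's inequality and the $\chi^2$ bound on relative entropy yield
$$
\frac12\le n\,\mathrm{KL}(P^{u_1},P^{u_0})\le\frac{2n(u_1-u_0)^2}{u_0}\le2048\,n\varepsilon^2u_0.
$$
Since $u_0\le2.4\,\alpha\gamma$, the claim follows. ∎

### A.5 Proof of Proposition 2

We use the following dimension-free form of Rudelson's inequality, a consequence of Oliveira (2010, Lemma 1) or Tropp (2015, Theorem 7.2.1). If $\zeta_1,\dots,\zeta_N$ are i.i.d. in a separable Hilbert space and $\|\zeta_1\|\le b$, then with probability at least $1-\delta$,
$$
\Big\|\frac1N\sum_k\zeta_k\otimes\zeta_k\Big\|_{\rm op}^{1/2}\le\|\mathbb E\,\zeta_1\otimes\zeta_1\|_{\rm op}^{1/2}+C_4\,b\sqrt{\frac{\log(2N/\delta)}N}.\tag{12}
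$$

Fix $i,j$ and put $D=W-\alpha$. Since $D^2\le W+\alpha^2$, the vectors $D(X_k,\cdot)\in L_2(P)$ have squared norm at most $3\alpha$. Define $\Gamma:L_2(P)\to\mathbb R^i$ by $(\Gamma g)_k=i^{-1/2}\int D(X_k,y)g(y)\,P(dy)$. By (12), with probability at least $1-\delta/3$,
$$
\|\Gamma\|_{\rm op}\le\|D\|_{\rm op}+C_5\sqrt{\alpha\log(n/\delta)/n}.
$$

Given $\mathbf X_i$, the columns $\zeta_l=i^{-1/2}(D(X_k,X'_l))_{k\le i}$ are i.i.d. with second moment $\Gamma\Gamma^*$. Bernstein's inequality, applied conditionally on each $X'_l$, and the assumption $n\alpha\ge\log(n/\delta)$ give $\max_l\|\zeta_l\|^2\le C_6\alpha$ with probability at least $1-\delta/3$. Apply (12), conditionally on $\mathbf X_i$, to the vectors $\zeta_l\mathbb I\{\|\zeta_l\|^2\le C_6\alpha\}$, whose second moment is dominated by $\Gamma\Gamma^*$. For $C_2$ large enough, the matrix $(W(X_k,X'_l))$ then satisfies (7) with probability at least $1-\delta$.

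The first display in the proof of Lemma 2 now bounds the expected power of the term $(i,j)$ from below by $U(W)-\delta\|s\|_\infty$. ∎

### A.6 Proof of Proposition 3

Let $T=\langle\Theta,\Theta'\rangle$, and choose $c$ with $\mathbb P(T>c)=\alpha$. Then $W_Z=\mathbb I\{T>c\}$, and $\Theta$ is recovered from $X$ by normalizing its second block. Every individual has FAR $\alpha$.

We use the Funk–Hecke formula and Laplace's integral representation (Atkinson and Han, 2012, Chapter 2). They show that the nonzero eigenvalues of $W_Z-\alpha$ are among the numbers $\mathbb E[\mathbb I\{T>c\}g_k(T)]$, $k\ge1$, where
$$
g_k(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^k
$$
and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. The complex number in parentheses has modulus at most one. Hence $|g_k(t)|\le|t|+(p-1)^{-1/2}$ for all $k\ge1$.

The standard bound $\mathbb P(|T|>u)\le2e^{-pu^2/2}$ gives
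$$
\mathbb E\big[|T|\,\mathbb I\{T>c\}\big]\le\int_0^\infty\min\big(\alpha,2e^{-pu^2/2}\big)\,du\le\frac{\alpha}{\sqrt p}\Big(\sqrt{2\log(2/\alpha)}+1\Big).
$$
Adding $\alpha(p-1)^{-1/2}$ proves the bound on the operator norm.

When $p\ge25\gamma^{-2}\log(2/\alpha)$, this norm is at most $\alpha\gamma$. Then $\Phi_{W_Z}(r,t)\le\alpha rt+\alpha\gamma\sqrt{rt}\le\psi_{\alpha,\gamma}(r,t)$. The two remaining assertions follow from Corollary 1 and Proposition 2. ∎

## B Discussion on the Concavity Assumption

The direct analogue of the requirement of Barber et al. (2021) is
$$
\mathrm{FAR}_W(A,B)\le\alpha\quad\text{whenever }P(A)\ge\gamma\text{ and }P(B)\ge\gamma.\tag{13}
$$
It corresponds to $\psi_0(r,t)=\alpha\max(r,\gamma)\max(t,\gamma)$, which is not concave. When $P$ has no atoms, the test functions in a profile can be taken to be indicators of sets of masses exactly $r$ and $t$. In that case (13) is equivalent to $\Phi_W\le\psi_0$.

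We have $\psi_{\alpha/4,\gamma}\le\psi_0\le\psi_{\alpha,\gamma}$. Corollary 1 at level $\alpha/4$ therefore gives (13) with high probability, and for atomless $P$ it competes with every rule satisfying (13) at level $\alpha/4$. If validity is required on average over the cohort, as in Barber et al. (2021), the factor $4$ disappears.

**Proposition 4.** *Suppose that $\kappa_0:=\sqrt{2\eta_n/(\alpha\gamma)}\le1$. Let $\widehat W_0$ be the rule built from (4) with $\psi_0$, multiplied by $(1+\kappa_0)^{-2}$. Then $\mathbb E\widehat W_0$ satisfies (13) for every $P$. If $P$ has no atoms, then $\mathbb E\,U(\widehat W_0)\ge(1-\delta-4\kappa_0)U(W)$ for every rule $W$ satisfying (13).*

*Proof.* If $P(A)\ge\gamma$ and $i>m$, then
$$
\mathbb E\max(P_i(A),\gamma)\le P(A)+\sqrt{P(A)/m}\le(1+\kappa_0)P(A).
$$
Inequality (11) does not use concavity. Together with the independence of the two lists, it gives the first assertion.

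Next, $\psi_0(r,t)\ge\alpha\gamma(r+t)/2$, so $\sqrt{\eta_n(r+t)}\le\kappa_0\sqrt{\psi_0(r,t)}$. Lemma 2 therefore applies to the rule $(1-\kappa_0)^2W$ with $\chi=\psi_0$. The second assertion follows from $(1-\kappa_0)^2/(1+\kappa_0)^2\ge1-4\kappa_0$. ∎
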